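# Instance-Optimal Contamination Estimation via Moment Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much contamination can be certified in a discrete dataset whose number of categories $n$ may far exceed its size $p$. We construct one lower confidence bound on the separation distance, computed from a series of convex programs, and compare it with all valid bounds on each data distribution separately. For a uniform model, any level that some procedure certifies without using the category labels is matched, to any fixed accuracy, with a constant multiple of the samples. This holds even if the procedure was designed for that distribution. For a general family of models the multiple is nearly linear in the number of probability scales, with no other dependence on $n$ or $p$. We then evaluate the optimum for uniform models and bounded likelihood ratios. It is a staircase with jumps at $p=n^{2/3},n^{4/5},n^{6/7},\dots$, whose heights are given by the smallest zeros of the orthogonal polynomials of the likelihood ratio. Against adversarial contamination the staircase disappears, and counting distinct values is asymptotically optimal.

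## I. Introduction

A goodness-of-fit test reports that a dataset disagrees with a model. In network measurement and security one usually needs to know how much of the data is responsible. The categories in these applications are addresses, identifiers or combinations of features, and most are observed once or never.

Malloy, Alfeld and Barford [1] bound the contaminated fraction from below by discarding data until the empirical distribution is close to the model in Kullback–Leibler divergence. For a fixed alphabet their bound converges to the separation distance. On large alphabets it can be empty. With a uniform model and $p\le n$, their threshold exceeds $2\log n$, while the divergence is at most $\log n$.

In this paper we ask the following question. Given a model, a data distribution and a sample size, what is the largest contamination level that any valid procedure can report, and does one procedure attain it for all data distributions? A minimax rate does not settle this, since it describes only the hardest distribution.

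We show that one procedure suffices. It imposes entropy constraints on the number of categories seen $0,1,2,\dots$ times, and asks how large the smallest category probability could be. Theorem 1 shows that this relaxation is instance-optimal, up to a factor in sample size and a small additive error, with no assumption on the data distribution and no relation between $n$ and $p$. Theorem 2 uses it to compute the optimum exactly. One consequence is that contamination with a bounded likelihood ratio is detected with about $\sqrt n$ samples, but no fixed positive amount is certified before $n^{2/3}$. Theorem 3 gives the exact answer when the contaminating points may depend on the clean ones.

## II. Certifying Contamination

### A. Notation

Let $\mathbb S^n$ be the probability simplex and $\mathcal Q\subseteq\mathbb S^n$ a nonempty model. Except in Theorem 3, the data $X_1,\dots,X_p$ are i.i.d. from an unknown $P\in\mathbb S^n$. The significance level is $\epsilon\in(0,1/4]$. Write

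$$\psi_k(\lambda)=e^{-\lambda}\frac{\lambda^k}{k!},\qquad d(F\|f)=F\log\frac Ff-F+f,$$

and recall that $d(F\|f)\ge(\sqrt F-\sqrt f)^2$. The $k$th moment of a measure $\xi$ is $M_k(\xi)$. We write $a\ll b$ for $a/b\to0$, and $\lesssim$ hides an absolute constant.

For a sequence $s$, $\mathrm{Poi}(s)$ is the law of independent Poisson variables with means $s_k$. The squared Hellinger distance is $H^2(R,R')=\sum_y(\sqrt{R(y)}-\sqrt{R'(y)})^2$. It is jointly convex and subadditive over products, and

$$\tfrac12H^2\le \mathrm{TV}\le H,\qquad H^2(\mathrm{Poi}(s),\mathrm{Poi}(s'))\le\sum_k\big(\sqrt{s_k}-\sqrt{s'_k}\big)^2 .$$

### B. Separation Distance and Certificates

The least weight that must be given to a contaminating distribution, in order to write $P$ as a mixture with a member of the model, is the separation distance [2]

$$\kappa(P\|\mathcal Q)=\inf_{Q\in\mathcal Q}\ \max_{i:Q_i>0}\Big(1-\frac{P_i}{Q_i}\Big).$$

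**Definition 1 (Certificate).** A possibly randomized statistic $A\in[0,1]$ is a *certificate* if $\mathbb P_P(A>\kappa(P\|\mathcal Q))\le\epsilon$ for every $P\in\mathbb S^n$.

No procedure can compete with one that is told which categories are depleted (see Sec. II-E). Following [3], [4], we let the competitor know $P$ up to the labels of categories that the model treats alike.

**Definition 2 (Flat).** A partition of $[n]$ into $J$ blocks is *$\eta$-flat* if $\max_{i\in B}Q_i\le(1+\eta)\min_{i\in B}Q_i$ for every block $B$ and every $Q\in\mathcal Q$. A *relabeling* permutes categories within blocks.

The uniform model has a $0$-flat partition with $J=1$. A single distribution with smallest positive mass $q$ has an $\eta$-flat partition with $J\lesssim1+\eta^{-1}\log(1/q)$ for $\eta\le1$. From now on a flat partition is fixed.

**Definition 3 (Certifiable).** A level $\alpha$ is *certifiable* for $P$ from $p_0$ samples if some certificate based on $p_0$ samples is at least $\alpha$ with probability at least $1/2$ under every relabeling of $P$. The supremum of such levels is $\alpha_{\rm opt}(P,p_0)$.

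The certificate in Definition 3 may be designed for $P$ and $\alpha$, and need not be efficiently computable.

### C. Convex Relaxations

Draw $T\sim\mathrm{Poi}(p/2)$. If $T>p$, report $\widehat\alpha=0$. Otherwise let $N_i$ count category $i$ among the first $T$ samples. For the analysis we extend the sample indefinitely, so that the $N_i\sim\mathrm{Poi}(pP_i/2)$ are independent. The *fingerprint* of block $B$ is

$$F_{B,k}=\#\{i\in B:N_i=k\},\qquad k\ge0 .$$

Call a finite measure $\sigma$ on $[0,1]$ *admissible* for $B$ if

$$d\Big(F_{B,k}\,\Big\|\int\psi_k(py/2)\,\sigma(dy)\Big)\le\gamma_k:=\log\frac{4J(k+1)(k+2)}{\epsilon}\quad\text{for all }k\ge0. \tag{1}$$

Here $\sigma$ relaxes the list of probabilities $\sum_{i\in B}\delta_{P_i}$. Let $b_B$ be the supremum of all $b$ such that some admissible measure is supported on $[b,1]$, with $\sup\emptyset=0$. Writing $q_B=\min_{i\in B}Q_i$, define

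$$\widehat\alpha=\inf_{Q\in\mathcal Q}\ \max_{B:q_B>0}\Big(1-\frac{b_B}{q_B}\Big)_+ . \tag{2}$$

**Proposition 1.** *$\widehat\alpha$ is a certificate.*

*Proof.* Let $\mathcal E$ be the event that $\sum_{i\in B}\delta_{P_i}$ is admissible for every $B$. Each $F_{B,k}$ is a sum of independent indicators, so the Chernoff bound gives $\mathbb P(d(F_{B,k}\|\mathbb EF_{B,k})>\gamma_k)\le2e^{-\gamma_k}$. Summing gives $\mathbb P(\mathcal E)\ge1-\epsilon/2$. On $\mathcal E$ we have $b_B\ge\min_{i\in B}P_i\ge(1-\kappa(P\|\{Q\}))q_B$ for all $B$ and $Q$. ∎

Each constraint in (1) confines one moment of $e^{-py/2}\sigma(dy)$ to an interval. Those with $k\ge4p+\log(4n)$ follow from the constraint at $k=0$, because then $F_{B,k}=0$ and the integral is at most $4n\gamma_0(p/2)^k/k!\le\gamma_k$. Truncated moment sequences on an interval are characterized by two positive semidefinite Hankel matrices [5]. Hence $b_B$ is found by a line search over semidefinite feasibility problems.

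Our main result is that this relaxation loses very little on any instance.

**Theorem 1 (Instance Optimality).** *There is an absolute constant $C$ with the following property. Let $n$, $\mathcal Q$ and $P$ be arbitrary, and suppose $\alpha$ is certifiable for $P$ from $p_0\ge1$ samples.*

*(a) If the partition is $\eta$-flat, $0<\eta\le1/3$, and*

$$p\ge C\eta^{-8}J\log^3\!\Big(\frac J{\eta\epsilon}\Big)\,p_0,$$

*then $\mathbb P_P(\widehat\alpha\ge\alpha-3\eta)\ge1-\epsilon$.*

*(b) If the partition is $0$-flat and $CJ\log^3(J/\epsilon)\,p_0\le p\le1/\sup_{Q,i}Q_i$, then*

$$\mathbb P_P\big(\widehat\alpha\ge\alpha-p_0^{-1/2}\big)\ge1-\epsilon .$$

*Proof.* See Appendices A and B. ∎

For the uniform model the factor in (a) depends only on $\eta$ and $\epsilon$. Part (b) covers $p\le n$, where the factor depends only on $\epsilon$ and the additive error vanishes at the parametric rate. The estimator does not use $\alpha$ or $p_0$.

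The proof rounds a feasible point of (1) to a random distribution with little contamination, which no test on the smaller sample can distinguish from a relabeled $P$. Matching expected fingerprints does not suffice for this, because redrawing categories also changes the fluctuations of the fingerprint. We show that the change can be confined to a part of the fingerprint that is close to Poisson.

### D. The Exact Optimum

Let the model be uniform, with $J=1$, and let $P$ depend on $n$. Call the sequence *regular* if the likelihood ratios $nP_i$ are uniformly bounded and $\rho_n=\frac1n\sum_i\delta_{nP_i}$ converges weakly to a law $\rho$. If $\rho$ has more than $m$ support points, set

$$z_m=\min_{g\ne0,\ \deg g<m}\ \frac{\int y\,g(y)^2\rho(dy)}{\int g(y)^2\rho(dy)}. \tag{3}$$

By Gauss quadrature, $z_m$ is the smallest zero of the degree-$m$ orthogonal polynomial of $\rho$ [5]. We have $0<z_m\le z_1=1$.

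**Theorem 2 (Staircase).** *Let the sequence be regular, let $\rho$ have more than $m\ge1$ support points, and suppose*

$$n^{1-\frac1{2m-1}}\ll p\ll n^{1-\frac1{2m+1}}. \tag{4}$$

*Then $\alpha_{\rm opt}(P,p)\to1-z_m$. Moreover, for every $\eta>0$ and all large $n$, $\mathbb P_P(|\widehat\alpha-(1-z_m)|\le\eta)\ge1-\epsilon$.*

*Proof.* See Appendix C. ∎

As an example take $P_i\propto i$, for which $\kappa\to1$. Here $\rho$ is uniform on $[0,2]$, so $1-z_m$ is the largest zero of the $m$th Legendre polynomial.

| Sample size | Limit of $\alpha_{\rm opt}$ |
|---|---|
| $1\ll p\ll n^{2/3}$ | $0$ |
| $n^{2/3}\ll p\ll n^{4/5}$ | $1/\sqrt3\approx0.577$ |
| $n^{4/5}\ll p\ll n^{6/7}$ | $\sqrt{3/5}\approx0.775$ |
| $n^{6/7}\ll p\ll n^{8/9}$ | $\approx0.861$ |

A uniformity test rejects this $P$ with $O(\sqrt n)$ samples [6]. Detection needs only the second moment of the likelihood ratio, whereas each rise in the certifiable level needs a new odd moment.

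### E. Discussion

The formulation in [1] places no assumption on the contaminating points. Call $A$ a *robust certificate* if $\mathbb P(A>c/p)\le\epsilon$ whenever the data consist of $p-c$ i.i.d. draws from a model distribution and $c$ inserted points, which may depend on the clean ones. Define $\alpha_{\rm rob}(P,p)$ as in Definition 3, using robust certificates.

**Theorem 3 (Arbitrary Contamination).** *Let the model be uniform and the sequence regular. If $p\to\infty$ and $p/n\to\beta\in[0,\infty)$, then $\alpha_{\rm rob}(P,p)\to1-t_\beta$, where $t_0=1$ and*

$$t_\beta=-\frac1\beta\log\int e^{-\beta y}\rho(dy)\qquad(\beta>0).$$

*The limit is attained by a function of the number of distinct values in the data.*

*Proof.* See Appendix D. ∎

Thus, for regular sequences, some restriction on the contamination is necessary to certify anything from $o(n)$ samples.

The exponent of $J$ in Theorem 1(a) cannot be lowered by any certificate. Take the uniform model with singleton blocks, so $J=n$. Given $c<1$, choose $m$ and $p\gg n^c$ satisfying (4). Let $\rho$ put mass $\delta$ at $0$ and the rest uniformly on $[0.9,1.1]/(1-\delta)$. By continuity, $z_m\ge0.9$ for some $\delta>0$. Take a regular sequence with this limit in which $\lfloor\delta n\rfloor$ categories have probability zero.

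With singleton blocks, level $0.9$ is certifiable from $O(\delta^{-1}\log(1/\epsilon))$ samples, by checking that no sample falls in those categories. A single certificate satisfying Theorem 1(a) with $\eta=0.1$ and factor $O(J^c)$ would therefore report at least $0.6$ under every permutation of $P$. Theorem 2 allows at most $0.1+o(1)$.

We have not optimized the constant $C$, the power of $\eta$ or the logarithms. Theorem 1 also says little about models with no coarse flat partition, such as the divergence balls around an empirical model considered in [1].

## III. Related Work

Earlier work falls into two groups: estimation of mixing proportions, and testing on large alphabets. The distance $\kappa(P\|\mathcal Q)$ is the mixture index of fit of Rudas, Clogg and Lindsay [7]. Finite-sample lower bounds on contamination appear in [1], [8], [9], and in the recent two-sample work of Inouzhe [10]. These papers prove validity, consistency and rates of convergence, rather than a comparison with all procedures on each instance.

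For large alphabets, Aliakbarpour, Kumar and Rubinfeld [11] show that mixture testing with an inaccessible noise component requires $\Omega(n/\log n)$ samples in the worst case. Minimax rates for tolerant testing are given in [12], [13]. The identity tests of [14], [15] are optimal for each model, but in the worst case over data distributions.

The closest work is that of Blanc, Canonne and Waingarten [4], whose benchmark is related to competitive closeness testing [3]. They test exact uniformity within a polylogarithmic factor of the best label-invariant test, and ask whether broader symmetric properties, in particular convex ones, admit such tests. Theorem 1 treats the convex properties $\{P:\kappa\le\alpha\}$ with a constant factor. It allows an additive error in $\alpha$, so it does not contain their theorem. To our knowledge, neither an instance-optimal contamination bound nor the limits in Theorems 2 and 3 were known.

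Several of our tools are borrowed. Fitting a measure to the fingerprint by convex programming is due to Valiant and Valiant [16]. Moment matching at the scales $n^{1-1/k}$ goes back to [17], [18], and [18] introduced the use of Roos's Poisson approximation [19] for this purpose. A different approach to permuted counts is developed in [20]. The quotient (3) is Lasserre's measure-based bound, whose link with extreme zeros is studied in [21]. The crossing property of Poisson mixtures used in Appendix D appears in [22] and [4].

## References

[1] M. L. Malloy, S. Alfeld and P. Barford, "Contamination estimation via convex relaxations," arXiv:1506.04257, 2015.

[2] D. Aldous and P. Diaconis, "Strong uniform times and finite random walks," *Adv. Appl. Math.*, 1987.

[3] J. Acharya, H. Das, A. Jafarpour, A. Orlitsky and S. Pan, "Competitive closeness testing," *COLT*, 2011.

[4] G. Blanc, C. L. Canonne and E. Waingarten, "Instance-optimal uniformity testing and tracking," arXiv:2508.02637, 2025.

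[5] K. Schmüdgen, *The Moment Problem*. Springer, 2017.

[6] L. Paninski, "A coincidence-based test for uniformity given very sparsely sampled discrete data," *IEEE Trans. Inf. Theory*, 2008.

[7] T. Rudas, C. C. Clogg and B. G. Lindsay, "A new index of fit based on mixture methods for the analysis of contingency tables," *J. R. Stat. Soc. B*, 1994.

[8] G. Blanchard, G. Lee and C. Scott, "Semi-supervised novelty detection," *J. Mach. Learn. Res.*, 2010.

[9] R. K. Patra and B. Sen, "Estimation of a two-component mixture model with applications to multiple testing," *J. R. Stat. Soc. B*, 2016.

[10] H. Inouzhe, "Certifying total-variation contamination by betting on trimmed kernel witnesses," arXiv:2611.33039, 2026.

[11] M. Aliakbarpour, R. Kumar and R. Rubinfeld, "Testing mixtures of discrete distributions," arXiv:1907.03190, 2019.

[12] C. L. Canonne, A. Jain, G. Kamath and J. Li, "The price of tolerance in distribution testing," arXiv:2106.13414, 2021.

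[13] L. Kania, T. Manole, L. Wasserman and S. Balakrishnan, "Testing imprecise hypotheses," arXiv:2510.20717, 2025.

[14] G. Valiant and P. Valiant, "An automatic inequality prover and instance optimal identity testing," *SIAM J. Comput.*, 2017.

[15] X. Zhang, "Tilt and hide: instance-optimal identity testing at every distance and confidence level," arXiv:2612.38951, 2026.

[16] G. Valiant and P. Valiant, "Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs," *STOC*, 2011.

[17] S. Raskhodnikova, D. Ron, A. Shpilka and A. Smith, "Strong lower bounds for approximating distribution support size and the distinct elements problem," *SIAM J. Comput.*, 2009.

[18] P. Valiant, "Testing symmetric properties of distributions," *SIAM J. Comput.*, 2011.

[19] B. Roos, "On the rate of multivariate Poisson convergence," *J. Multivariate Anal.*, 1999.

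[20] Y. Liang and Y. Han, "Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions," arXiv:2509.12584, 2025.

[21] E. de Klerk and M. Laurent, "Worst-case examples for Lasserre's measure-based hierarchy for polynomial optimization on the hypercube," *Math. Oper. Res.*, 2020.

[22] M. Shaked, "On mixtures from exponential families," *J. R. Stat. Soc. B*, 1980.

## Appendix A

We prepare two ingredients for Theorem 1. The first concerns measures whose moments are nearly those of a measure on $[a,\infty)$. This property survives if mass is removed below $a$ or added above $a$, and the loss at order $k$ depends on $k$ alone.

**Lemma 1.** *Let $a>0$, and let $V_k>0$ satisfy $V_{k+1}\ge aV_k$. Let $\xi,\xi',\zeta$ be finite, compactly supported measures on $[0,\infty)$ such that*

- *$\xi'\le\xi$ on $[0,a)$ and $\xi'\ge\xi$ on $[a,\infty)$;*
- *$\zeta$ is supported on $[a,\infty)$, and $|M_k(\xi)-M_k(\zeta)|\le V_k$ for all $k\ge0$.*

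*Then some measure $\zeta'$ on $[a,\infty)$ satisfies $M_0(\zeta')\ge M_0(\xi')$ and*

$$|M_k(\xi')-M_k(\zeta')|\le4\cdot16^kV_k\qquad\text{for all }k\ge0 .$$

*Proof.* Rescale so that $a=1$, which makes $V_k$ nondecreasing. We first show that every nonzero polynomial $g=\sum g_k\lambda^k$ that is nonnegative on $[1,\infty)$ satisfies

$$\int g\,d\xi'\ge-\sum_k16^k|g_k|V_k. \tag{5}$$

Let $z_1,\dots,z_r$ be the zeros of $g$ in $[0,1]$, with multiplicity, and write $g=\bar g\prod_l(\lambda-z_l)$. Then $\bar g\ge0$ on $[0,\infty)$. Define polynomials $\phi_0,\phi_1$ by

$$\prod_l\big(\sqrt{1-z_l}+y\big)=\phi_0(y^2)+y\,\phi_1(y^2).$$

Multiplying by the same identity at $-y$ and putting $y^2=1-\lambda$ gives

$$\prod_l(\lambda-z_l)=\phi_0(1-\lambda)^2+\Phi(\lambda),\qquad\Phi(\lambda)=(\lambda-1)\phi_1(1-\lambda)^2 .$$

So $G=\bar g\,\Phi$ satisfies $G\le g$ on $[0,\infty)$, $G\le0$ on $[0,1]$, and $G\ge0$ on $[1,\infty)$. Writing $G_j$ for its coefficients,

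$$\int g\,d\xi'\ge\int G\,d\xi'\ge\int G\,d\xi\ge\int G\,d(\xi-\zeta)\ge-\sum_j|G_j|V_j .$$

If $r=0$ then $G=0$, so assume $r\ge1$. Let $\|\cdot\|$ denote the sum of absolute coefficients, which is submultiplicative. As a polynomial in $y^2$, $y^2\phi_1(y^2)^2$ has degree at most $r$ and norm at most $4^r$. Hence $\deg\Phi\le r$ and $\|\Phi\|\le8^r$.

Let $\chi_k$ be the quotient of $\lambda^k$ on division by $\prod_l(\lambda-z_l)$. It vanishes for $k<r$. For $k\ge r$ its coefficients are complete homogeneous symmetric polynomials in the $z_l$, so

$$\|\chi_k\|\le\sum_{i=0}^{k-r}\binom{i+r-1}{i}=\binom kr\le2^k .$$

Now $G=\sum_{k\ge r}g_k\chi_k\Phi$, and $\chi_k\Phi$ has degree at most $k$ and norm at most $16^k$. Since $V$ is nondecreasing, (5) follows.

Fix $K$, and consider the convex cone of vectors $(M_0,\dots,M_K)$ of finitely supported measures on $[1,\infty)$. It meets the open box with center $(M_k(\xi'))_{k\le K}$ and half-widths $2\cdot16^kV_k$. Otherwise a separating hyperplane would give a nonzero $g\ge0$ on $[1,\infty)$ with $\int g\,d\xi'\le-2\sum16^k|g_k|V_k$, contrary to (5).

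Let $\zeta_K$ be a measure whose moments lie in the box. Each moment is bounded as $K\to\infty$, so a subsequence converges weakly, together with all its moments. Adding $2V_0\delta_1$ to the limit gives $\zeta'$. ∎

The second ingredient bounds the effect on the fingerprint of redrawing some Poisson rates. It uses the following result, with the convention $0/0=0$.

**Theorem 4 (Roos [19]; see also [18]).** *Let finitely many independent vectors $Y_i$ equal the $k$th unit vector with probability $r_{ik}$, and $0$ otherwise. Put $S_k=\sum_ir_{ik}$. Then*

$$\mathrm{TV}\Big(\sum_iY_i,\ \mathrm{Poi}(S)\Big)\lesssim\sum_k\frac1{S_k}\sum_ir_{ik}^2 .$$

The constant does not depend on the dimension, so the bound extends to countably many coordinates.

For finitely many laws $R_i$ on $\{0,1,\dots\}$, let $\mathcal F(R)$ be the law of the fingerprint $(F_k)_{k\ge1}$ of independent draws from them. The entry $F_0$ is determined by the others.

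**Lemma 2.** *Let $0\le s_{ik}\le R_i(k)$ for $k\ge1$, and obtain $R_i^\circ$ from $R_i$ by moving mass $s_{ik}$ from each $k$ to $0$. Suppose $\pi_i=R_i^\circ(0)>0$, and put $s_k=\sum_is_{ik}$. Then*

$$H^2\big(\mathcal F(R),\ \mathcal F(R^\circ)*\mathrm{Poi}(s)\big)\lesssim\sum_{k\ge1}\min\Big\{s_k,\ \frac1{s_k}\sum_i\frac{s_{ik}^2}{\pi_i}\Big\}.$$

*Proof.* Draw counts from the $R_i^\circ$, and let $I$ be the set of indices with count zero. Independently move each $i\in I$ to count $k$ with probability $r_{ik}=s_{ik}/\pi_i$. The resulting counts have laws $R_i$. Put $S_k=\sum_{i\in I}r_{ik}$ and $U_k=\sum_{i\in I}r_{ik}^2$, so that

$$U_k\le S_k^2,\qquad\mathbb ES_k=s_k,\qquad\operatorname{Var}S_k\le\mathbb EU_k=\sum_is_{ik}^2/\pi_i .$$

Condition on the first draw. By Theorem 4 and the triangle inequality, the squared Hellinger distance between the added fingerprint and $\mathrm{Poi}(s)$ is $\lesssim\sum_kZ_k$, where

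$$Z_k=U_k/S_k+\big(\sqrt{S_k}-\sqrt{s_k}\big)^2 .$$

First, $Z_k\le2S_k+s_k$. Second, $U_k/S_k\le2U_k/s_k$ when $S_k\ge s_k/2$, and otherwise $U_k/S_k\le s_k/2\le2(S_k-s_k)^2/s_k$. Thus also $Z_k\le(2U_k+3(S_k-s_k)^2)/s_k$. Take expectations and use the convexity of $H^2$. ∎

**Lemma 3.** *Let $\lambda_i\ge0$ and $w_i\in[0,1]$ be finitely many numbers with $W=\sum_iw_i\ge1$. Let $\mu$ be a measure on $[0,\infty)$ of finite mass $|\mu|$. Define*

$$\nu_k=\sum_iw_i\psi_k(\lambda_i),\qquad\mu_k=\int\psi_k\,d\mu,\qquad h_k=(\sqrt{\mu_k}-\sqrt{\nu_k})^2,$$

$$s_k=\sum_i\sqrt{w_i}\,\psi_k(\lambda_i),\qquad\tau_k=\frac1{s_k}\sum_iw_ie^{\lambda_i}\psi_k(\lambda_i)^2,$$

*and put $h=\sum_{k\ge1}h_k$ and $\tau=\sum_{k\ge1}\tau_k$. Let $R_i=\mathrm{Poi}(\lambda_i)$. Let $R_i'$ be the law of a Poisson count whose rate is drawn from $\mu/|\mu|$ with probability $w_i$, and equals $\lambda_i$ otherwise. If $\mu_0\ge\nu_0$ and $h\le1/4$, then*

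$$H^2(\mathcal F(R),\mathcal F(R'))\lesssim h+(1+h_0)\tau .$$

*Proof.* Note that $\sum_{k\ge0}\nu_k=W$ and $\sum_{k\ge0}\mu_k=|\mu|$. The triangle inequality in $\ell_2$ gives $|\sqrt{|\mu|}-\sqrt W|\le\sqrt{h_0+h}$. Since $\mu_0\ge\nu_0$, it also gives $\sqrt{|\mu|}\ge\sqrt W-\sqrt h\ge\sqrt W/2$. Hence $r=W/|\mu|$ satisfies

$$r\le4,\qquad(r-1)^2\le36(h_0+h)/W .$$

By Cauchy–Schwarz, $\nu_k^2\le Ws_k\tau_k$.

Apply Lemma 2 to $R$ and to $R'$, with

$$s_{ik}=\sqrt{w_i}\,\psi_k(\lambda_i),\qquad s'_{ik}=(\sqrt{w_i}-w_i)\psi_k(\lambda_i)+w_i\mu_k/|\mu| .$$

Both choices leave the same law $R_i^\circ=(1-\sqrt{w_i})R_i+\sqrt{w_i}\,\delta_0$, for which $\pi_i\ge\max(\sqrt{w_i},e^{-\lambda_i})$. The new column sums are $s_k'=s_k-\nu_k+r\mu_k$. Comparing both $s_k$ and $s'_k$ with $s_k-\nu_k+r\nu_k$ gives

$$h_k':=\big(\sqrt{s'_k}-\sqrt{s_k}\big)^2\le2rh_k+2(r-1)^2\frac{\nu_k^2}{s_k}\lesssim h_k+(1+h_0)\tau_k .$$

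This bounds the distance between $\mathrm{Poi}(s)$ and $\mathrm{Poi}(s')$.

It remains to bound the $k$th error term of Lemma 2 in each application. For $R$ it is at most $\tau_k$. For $R'$, if $s'_k<s_k/4$, it is at most $s'_k\le h'_k$. Otherwise, since $\sum_iw_i^2/\pi_i\le W$, it is at most

$$8\tau_k+\frac{2(r\mu_k)^2}{Ws'_k}.$$

If $\mu_k\le4\nu_k$, the last term is $\lesssim\nu_k^2/(Ws_k)\le\tau_k$. If $\mu_k>4\nu_k$, then $r\mu_k\le s'_k$ and $W\ge1$ bound it by $2r\mu_k\le32h_k$. The triangle inequality for $H$ completes the proof. ∎

## Appendix B

We prove Theorem 1 in four steps. Step 1 converts a failure of $\widehat\alpha$ into moment inequalities. Step 2 uses them to construct rates with little contamination. Step 3 shows that these rates produce almost the same fingerprint as $P$. Step 4 derives a contradiction with certifiability.

In part (b) put $\eta=1/3$. With $\ell=\log(J/(\eta\epsilon))$, define

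$$u=\frac{4x}\eta,\qquad L=\frac{C_0\ell u}{\eta^2},\qquad\Gamma=\frac{8L}x\log\frac{8JL}{\epsilon x},\qquad x=C_1J\Gamma .$$

The ratio $L/x=4C_0\ell/\eta^3$ does not involve $x$, so the definition is not circular. The absolute constants $C_0$, $C_1$ and $C$ are chosen large in that order, and constants hidden by $\lesssim$ do not depend on them.

We have $L=O(\eta^{-6}J\ell^3)$. Hence $p_1=p/(2L)$ is at least $10^4\eta^{-2}p_0$ for large $C$. Put $\lambda_i=p_1P_i$, so that $N_i\sim\mathrm{Poi}(L\lambda_i)$. Finally set

$$\text{(a)}\ \ \theta=\eta,\ \ t=1-\alpha+3\eta;\qquad\qquad\text{(b)}\ \ \theta=p_0^{-1/2},\ \ t=1-\alpha+\theta .$$

In both cases $\theta\le1$ and $\theta^2p_1\ge10^4$.

**Step 1: Moment inequalities.** In each block fix a category $i$ of least probability. Let $\mathcal G$ be the event that $\mathcal E$ holds, that $T\le p$, and that each of these categories satisfies

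$$N_i\le(1+\eta/2)L\max(\lambda_i,1/u).$$

Poisson tail bounds give $\mathbb P(\mathcal G^c)\le\epsilon/2+e^{-p/6}+Je^{-C_0\ell/12}\le\epsilon$. It suffices to show that $\widehat\alpha\ge1-t$ throughout $\mathcal G$.

Suppose this fails at some outcome in $\mathcal G$, and fix that outcome. Everything extracted from it is henceforth deterministic. We have $0<t<1$, and some $Q\in\mathcal Q$ satisfies $b_B>tq_B$ whenever $q_B>0$. Put $a_B=tp_1q_B/(1+\eta)$ in (a), and $a_B=tp_1q_B$ in (b). Steps 1–3 prove the following.

> *Claim.* Each block has random rates $\lambda'_i\ge a_B$ such that the fingerprints of Poisson counts with rates $\lambda$ and $\lambda'$ are within $1/(100J)$ in squared Hellinger distance.

Fix a block and write $a=a_B$. If every $\lambda_i\ge a$, take $\lambda'=\lambda$. Otherwise $a>0$, and there is an admissible measure on $[tq_B,1]$. Let $\tilde\nu$ be its image under $y\mapsto p_1y$, which is supported on $[a,\infty)$. Call the block *sparse* if $ua\le1$, and *dense* otherwise. In (b) we have $ua\le u/(2L)$, so every block is sparse. Therefore, in a dense block, $\tilde\nu$ is supported on $[(1+\eta)a,\infty)$.

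With sums over the block, define

$$f_j=\sum_i\psi_j(L\lambda_i),\qquad m_k(v)=\sum_i\lambda_i^ke^{-v\lambda_i},$$

and let $\tilde f_j$ and $\tilde m_k(v)$ be the corresponding integrals against $\tilde\nu$. Both measures satisfy (1), so $(\sqrt{f_j}-\sqrt{\tilde f_j})^2\le4\gamma_j$.

For $x\le v<L$ and $j\ge k$, let

$$c_{jk}(v)=\frac{j!}{(j-k)!}L^{-k}(1-v/L)^{j-k}.$$

Then $\sum_jc_{jk}(v)\psi_j(L\lambda)=\lambda^ke^{-v\lambda}$. The weights $c_{jk}(v)$ sum over $j$ to $k!\,v^{-k}L/v$, and the weighted mean of $j+1$ is $(k+1)L/v$. Since $\gamma_j\le2\log(8J(j+1)/\epsilon)$, Jensen's inequality gives

$$\Gamma_k(v):=4\sum_jc_{jk}(v)\gamma_j\le\Gamma\,k!\,(2/v)^k. \tag{6}$$

The triangle inequality in weighted $\ell_2$ gives

$$\big|\sqrt{m_k(v)}-\sqrt{\tilde m_k(v)}\big|\le\sqrt{\Gamma_k(v)}. \tag{7}$$

Next, $u^2\le Lx$ implies $c_{jk}(u)^2\le c_{jk}(x)\,c_{jk}(2u-2x)$. Combining this with $|f_j-\tilde f_j|\le2(4\gamma_j\tilde f_j)^{1/2}+4\gamma_j$ and Cauchy–Schwarz yields

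$$|m_k(u)-\tilde m_k(u)|\le2\sqrt{\Gamma_k(x)\,\tilde m_k(2u-2x)}+\Gamma_k(u). \tag{8}$$

We need two more facts about dense blocks. Since $(2u-3x)(1+\eta)\ge2u+x$ and $(u-2x)(1+\eta)\ge u$, the support of $\tilde\nu$ gives

$$e^{(2u+x)a}\tilde m_k(2u-2x)\le\tilde m_k(x),\qquad e^{ua}\tilde m_0(u-x)\le\tilde m_0(x). \tag{9}$$

In a sparse block the first of these holds up to a factor $e^3$. The second fact about dense blocks is

$$\tilde m_0(x)\ge4\Gamma e^{3ua}. \tag{10}$$

To prove (10), let $j$ be the count of the category fixed above. On $\mathcal G$ we have $j\le(1+\eta/2)La$. As $F_{B,j}\ge1$, constraint (1) forces $\tilde f_j\ge e^{-1-\gamma_j}$. For $\lambda\ge(1+\eta)a$ we have $j\le(1-\eta/4)L\lambda$, and so

$$\psi_j(L\lambda)\le e^{-\eta^2L\lambda/32}\le e^{-x\lambda}\,e^{-C_0\ell ua/64}.$$

Integrating against $\tilde\nu$ gives $\log\tilde m_0(x)\ge C_0\ell ua/64-1-\gamma_j$. Since $ua>1$ and $j+1\le3La=3C_0\eta^{-2}\ell ua$,

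$$1+\gamma_j+\log(4\Gamma)+3ua\lesssim(\ell+\log C_0)\,ua .$$

Hence (10) holds for large $C_0$.

**Step 2: Construction of the rates.** Let $\Delta_k$ be $e^{ua}$ times the right side of (8), and put

$$V_k=\max_{j\le k}a^{k-j}\Delta_j,\qquad D_k=\Gamma\,k!\,(2/x)^k .$$

Then $V_k>0$ and $V_{k+1}\ge aV_k$. For $j\le k$ we have $a^{k-j}\tilde m_j(v)\le\tilde m_k(v)$. From $j!\,(k-j)!\le k!$ we also have $a^{k-j}j!\,(2/v)^j\le e^{av/2}k!\,(2/v)^k$. By (6),

$$V_k\le2\sqrt{D_k\,e^{(2u+x)a}\,\tilde m_k(2u-2x)}+e^{3ua/2}\,\Gamma\,k!\,(2/u)^k .$$

The first term is $\lesssim\sqrt{D_k\tilde m_k(x)}$ by (9). If $ua\le\max(k,1)$, the second is $\lesssim5^kD_k$. Otherwise the block is dense and $k!\,(2/u)^k\le(2a)^k$. In that case (10) bounds the square of the second term by

$$D_k\,e^{3ua}\,\Gamma\,(2a)^k\le2^kD_k\,\tilde m_k(x).$$

Using (7) at $v=x$, we conclude in all cases that

$$V_k\lesssim5^k\big(\sqrt{D_k\,m_k(x)}+D_k\big). \tag{11}$$

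Now set

$$w_i=\min\Big\{1,\ \max\big(e^{-(u-1)(\lambda_i-a)},\,e^{-(x-1)\lambda_i}\big)\Big\}.$$

Every index with $\lambda_i<a$ has $w_i=1$, so $\sum_iw_i\ge1$. By (8), Lemma 1 applies to

$$\xi=e^{(u-1)a}\sum_ie^{-u\lambda_i}\delta_{\lambda_i},\qquad\xi'=\sum_iw_ie^{-\lambda_i}\delta_{\lambda_i},\qquad\zeta=e^{(u-1)a}e^{-u\lambda}\tilde\nu(d\lambda).$$

Let $\zeta'$ be the resulting measure, and put $\mu(d\lambda)=e^\lambda\zeta'(d\lambda)$. In the notation of Lemma 3,

$$\mu_k=\frac{M_k(\zeta')}{k!},\qquad\nu_k=\frac{M_k(\xi')}{k!}\ge\frac{m_k(x)}{k!},\qquad\mu_0\ge\nu_0 .$$

By (11), $|\mu_k-\nu_k|\le\sqrt{\omega_k\nu_k}+\omega_k$ with $\omega_k\lesssim\Gamma(2\cdot80^2/x)^k$. Treating the cases $\nu_k\ge\omega_k$ and $\nu_k<\omega_k$ separately shows that $h_k\le4\omega_k$. For large $C_1$ it follows that

$$h_0\lesssim\Gamma,\qquad h\lesssim\Gamma/x,\qquad h\le1/4. \tag{12}$$

In particular $|\mu|=\sum_k\mu_k$ is finite. Obtain $\lambda'$ by independently replacing each $\lambda_i$, with probability $w_i$, by a draw from $\mu/|\mu|$. Then every $\lambda'_i\ge a$.

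**Step 3: The fingerprints are close.** We show that $\tau\lesssim1/x$. Write

$$\tau_k=\frac1{s_k}\sum_iw_i\psi_k(\lambda_i)\frac{\lambda_i^k}{k!},$$

and note that $\lambda^k/k!\le v^{-k}e^{v\lambda}$ for every $v>0$.

The indices with $w_i\le e^{1-(x-1)\lambda_i}$ contribute at most the largest value of $\sqrt{w_i}\,\lambda_i^k/k!$ among them. This is at most $\sqrt e\,(2/(x-1))^k$. In a sparse block there are no other indices.

In a dense block the remaining indices have $w_i\le e^{-(u-1)(\lambda_i-a)}$. Since $s_k\ge m_k(x)/k!$, they contribute at most

$$x^{-k}e^{ua}\frac{m_k(u-x)}{m_k(x)}\le x^{-k}e^{ua}\frac{m_0(u-x)}{m_0(x)} .$$

This is Chebyshev's association inequality for the weights $e^{-x\lambda_i}$, as $\lambda^k$ increases and $e^{-(u-2x)\lambda}$ decreases. By (7), (9) and (10),

$$e^{ua}m_0(u-x)\le2e^{ua}\tilde m_0(u-x)+2\Gamma e^{ua}\le3\tilde m_0(x)\le12\,m_0(x).$$

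Summing over $k\ge1$ gives $\tau\lesssim1/x$. Lemma 3 and (12) now give a squared Hellinger distance $\lesssim\Gamma/x=1/(C_1J)$. This proves the claim for large $C_1$.

**Step 4: The contradiction.** Draw $\lambda'$ independently across blocks. By the claim, the joint fingerprints under $\lambda$ and $\lambda'$ are within $1/10$ in total variation.

Let $A$ be the certificate from Definition 3, and consider the following test on the fingerprints. Assign the counts to labels uniformly at random within blocks, and list the resulting $T'$ points in random order. Accept if $p_0\le T'\le(1+\theta/2)p_1$ and $A\ge\alpha$ on the first $p_0$ points. For fixed rates with sum $S$, this list is distributed as $\mathrm{Poi}(S)$ i.i.d. draws from a uniformly random relabeling of the normalized rates.

Under $\lambda$ we have $S=p_1$. By Chebyshev's inequality the condition on $T'$ holds with probability at least $0.99$. So the test accepts with probability at least $0.49$.

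Under $\lambda'$, condition on the rates and the relabeling. If $S>(1+\theta)p_1$, the condition on $T'$ holds with probability at most $0.01$. Otherwise the normalized rates $P'$ satisfy, coordinatewise,

$$P'\ge\frac{t}{(1+\eta)^3}\,Q\ \ \text{in (a)},\qquad\qquad P'\ge\frac t{1+\theta}\,Q\ \ \text{in (b)} .$$

Both coefficients exceed $1-\alpha$, so $\kappa(P'\|\mathcal Q)<\alpha$. Since $A$ is a certificate, the test accepts with probability at most $\epsilon\le1/4$.

The two acceptance probabilities differ by at least $0.24>1/10$. This contradiction proves Theorem 1. ∎

## Appendix C

We prove Theorem 2. Put $\beta=p/(2n)$, and write $b$ for $b_B$. By (4), $\beta\to0$, $n\beta^{2m-1}\to\infty$ and $n\beta^{2m+1}\to0$.

For a measure $\sigma$ on $[0,1]$, let $\sigma^*$ be the image of $n^{-1}e^{-py/2}\sigma(dy)$ under $y\mapsto ny$. The integral in (1) equals $n\beta^kM_k(\sigma^*)/k!$. The true measure corresponds to $\rho_n^*=e^{-\beta y}\rho_n(dy)$, whose moments converge to those of $\rho$.

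**Step 1: Upper bound on $b$.** On $\mathcal E$, every admissible $\sigma$ satisfies

$$\Big(\sqrt{M_k(\sigma^*)}-\sqrt{M_k(\rho^*_n)}\Big)^2\le\frac{4\gamma_k\,k!}{n\beta^k}\to0,\qquad k\le2m-1 .$$

Let $g$ attain (3). The smallest support point of $\sigma^*$ is at most $\int yg^2d\sigma^*/\int g^2d\sigma^*$, which tends to $z_m$ uniformly in $\sigma$. Hence $nb\le z_m+o(1)$ on $\mathcal E$.

**Step 2: Lower bound on $b$.** Fix $0<z<z_m$. A polynomial of degree at most $2m$ that is nonnegative on $[z,\infty)$ is a sum of terms $g_1^2$ and $(y-z)g_2^2$, with $\deg g_1\le m$ and $\deg g_2<m$ [5]. If it is nonzero, its $\rho$-integral is positive, by (3) and the assumption on the support of $\rho$.

Therefore $(M_k(\rho))_{k\le2m}$ is interior to the cone generated by the vectors $(1,y,\dots,y^{2m})$ with $y\ge z$. Surrounding it by a small simplex shows that it is interior to the cone generated by finitely many of them. So, for large $n$, there is a measure $\sigma^*$ on a fixed finite subset of $[z,\infty)$ with $M_k(\sigma^*)=M_k(\rho_n^*)$ for all $k\le2m$.

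On $\mathcal E$, the corresponding $\sigma$ satisfies (1) for $k\le2m$. The integrals with $k>2m$ sum to $O(n\beta^{2m+1})=o(1)$, both for $\sigma$ and for the true measure. Thus, with probability $1-o(1)$, those fingerprint entries all vanish and the remaining constraints hold. It follows that $nb\ge z$ with probability at least $1-\epsilon/2-o(1)$.

Since $\widehat\alpha=(1-nb)_+$ when $T\le p$, Steps 1 and 2 prove the assertion about $\widehat\alpha$.

**Step 3: No certificate does better.** The law of $\widehat\alpha$ is invariant under relabeling, so $\liminf\alpha_{\rm opt}\ge1-z_m$. Suppose $1-z_m+5\eta$ were certifiable from $p$ samples for infinitely many $n$, where $0<\eta\le1/3$. By Theorem 1(a), a constant multiple of $p$ samples would give $\widehat\alpha\ge1-z_m+2\eta$ with probability at least $3/4$. That sample size still satisfies (4), which contradicts the assertion just proved. ∎

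## Appendix D

We prove Theorem 3.

**Step 1: Achievability.** There is nothing to prove if $\beta=0$, so let $\beta>0$. Let $Y$ be the number of distinct values in the data. Insertions cannot decrease $Y$. If there are $p-c$ clean points, the bounded differences inequality gives, with probability at least $1-\epsilon$,

$$Y\ge n\big(1-(1-1/n)^{p-c}\big)-\sqrt{p\log(1/\epsilon)/2}.$$

Hence the least $c/p$ for which this inequality holds is a robust certificate. Under $P$ we have $Y/n\to1-\int e^{-\beta y}\rho(dy)=1-e^{-\beta t_\beta}$ in probability. By Jensen's inequality $t_\beta\le1$, so the certificate converges to $1-t_\beta$.

**Step 2: The converse.** Fix $0<t<t_\beta$ and put $\beta_n=p/n$. Obtain $\rho'_n$ from $\rho_n$ by moving its top $\delta$ of mass to $0$. For small $\delta>0$ and large $n$,

$$\int e^{-(1-\delta)\beta_ny}\rho'_n(dy)\le e^{-(t+\delta)\beta_n}. \tag{13}$$

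For $\beta>0$ this follows by continuity. For $\beta=0$ it follows by expanding to first order in $\beta_n$, because the likelihood ratios are bounded and $\rho'_n$ has mean $1-O(\delta)$.

Draw $y_1,\dots,y_n$ i.i.d. from $\rho_n'$, and then independent counts $Z_i\sim\mathrm{Poi}((1-\delta)\beta_ny_i)$. The ratio $\mathbb P(Z_i=k)/\psi_k((t+\delta)\beta_n)$ is a mixture of geometric sequences in $k$, so it is convex. By (13) it is at most $1$ at $k=0$. The set where it is at most $1$ is therefore an initial segment, and $Z_i$ stochastically dominates $\mathrm{Poi}((t+\delta)\beta_n)$. Thus the counts $Z$ can be coupled to contain a uniform sample of size $\mathrm{Poi}((t+\delta)p)$.

For $y>0$ we have $\rho'_n([y,\infty))=(\rho_n([y,\infty))-\delta)_+$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability $1-o(1)$ the sorted $y_i$ lie below the sorted $nP_i$. On that event, adding independent Poisson counts extends $Z$ to a sample of size $\mathrm{Poi}((1-\delta)p)$ from a relabeling of $P$ determined by the $y_i$.

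Both Poisson sample sizes concentrate. We thus obtain a coupling in which, with probability $1-o(1)$, a set of $p$ i.i.d. draws from a random relabeling of $P$ contains $\lceil tp\rceil$ i.i.d. uniform draws. Listed in random order, these data are within $o(1)$ in total variation of data with at most $(1-t)p$ insertions.

Any robust certificate therefore exceeds $1-t$ with probability at most $\epsilon+o(1)<1/2$ under some relabeling of $P$. Hence $\limsup\alpha_{\rm rob}\le1-t$, and letting $t\uparrow t_\beta$ completes the proof. ∎
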